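# The Price of Penalties in Online Covering and Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hajiaghayi, Liaghat, and Panigrahi showed that an online network design algorithm that is competitive against the *fractional* optimum extends to the prize-collecting setting at the loss of a logarithmic factor. We determine what is possible without the fractional assumption. We give a randomized black-box reduction that applies to every online covering problem with $n$ weighted resources and monotone demands. For $\alpha\ge2$, it turns an $\alpha$-competitive algorithm into a prize-collecting algorithm with ratio $O(\alpha\log n\cdot 2^{\sqrt{\log\alpha\log n}})$. The reduction uses no linear program, and it runs in polynomial time whenever the cheapest way to satisfy one additional demand can be found in polynomial time.

The exponent is optimal, including its leading constant, when $\alpha\to\infty$ and $\alpha=n^{o(1)}$. We also construct problems that have deterministic constant-competitive algorithms, but whose prize-collecting versions have randomized competitive ratio $2^{\Omega(\sqrt{\log n})}$. Finally, we show that under the fractional assumption the logarithmic loss is necessary, up to a factor of $O((\log\log n)^4)$. The lower bounds concern specially constructed problems with fixed weights, and hold regardless of running time.

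## 1 Introduction

In an online network design problem, demands arrive one at a time and the algorithm irrevocably buys edges or vertices to satisfy them. In the *prize-collecting* (PC) version, each demand carries a penalty that the algorithm may pay instead. The benchmark is then stronger, since the offline optimum can discard the demands that are expensive for it, and the algorithm does not know which ones these are. This paper asks how much harder penalties can make an online problem.

For the classical Steiner problems, they make little difference. Qian and Williamson [13] obtained the optimal ratio of $O(\log n)$ for edge-weighted PC Steiner tree, and Umboh [14] gave a simpler approach based on tree embeddings. Borst, Eliáš, and Venzin [3] obtained a ratio of $O(\log k\log n)$ for node-weighted Steiner forest with $k$ demands, with or without penalties. These results rely on the structure of the specific problem. For the related *rent-or-buy* extension there is a generic explanation: a randomized reduction of Awerbuch, Azar, and Bartal [2] loses only a constant factor (see also [4]).

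The closest earlier work is the generic reduction for penalties due to Hajiaghayi, Liaghat, and Panigrahi [8]. It starts from a *strongly* $\alpha$-competitive algorithm, meaning one whose cost is at most $\alpha$ times the optimum of the cut relaxation. It solves the PC relaxation online, forwards the demands that are at least half served, and achieves ratio $O(\alpha\log n)$. The fractional assumption forces the integrality gap to be at most $\alpha$, and much of [8] is devoted to establishing it for node-weighted Steiner tree. This leaves two questions. What does an ordinary competitive algorithm imply for the PC version? And is the logarithmic loss needed at all?

**Our Techniques and Contributions.** We answer the first question with an asymptotically exact exponent, and the second up to a factor polynomial in $\log\log n$. We work with *covering problems*, in which a demand is any monotone condition on the set of purchased resources. These are the network design problems of [8], without the efficiency conditions that are imposed there for the sake of running time. Logarithms are to base 2. Randomized algorithms face an oblivious adversary and, as in [8], competitive ratios have no additive term.

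**Theorem 1.** *Let $\alpha,n\ge 2$. If a covering problem with $n$ resources has a (possibly randomized) $\alpha$-competitive algorithm, then its PC version has a randomized algorithm with competitive ratio*
$$O\big(\alpha\log n\cdot 2^{\sqrt{\log\alpha\,\log n}}\big).$$

In particular, having an $n^{o(1)}$-competitive algorithm is preserved by adding penalties. Apart from the given algorithm, the reduction needs only a cheapest augmentation for a single demand. For Steiner-type problems this is a shortest path computation.

The reduction runs a *cascade* of copies of the given algorithm. Each copy receives a demand with probability proportional to its penalty divided by its marginal cost. Coin flips of this kind go back to [2] and to Meyerson [12]. The new point is that the marginal cost is measured against the *preceding* copy. This bounds the cost of each copy in terms of its predecessor. The marginal cost of a demand cannot fall sharply at every step of the cascade without becoming negligible, and a copy at which it does not fall pays for the penalty.

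Our second result is a matching lower bound. It holds for all algorithms, not only for black-box reductions.

**Theorem 2.** *There is a constant $C$ with the following property. Let $\alpha\ge192$, $n\ge4$, and $m=\lfloor\log(\alpha/96)\rfloor$. Then some covering problem with at most $n$ resources, all of weight one, has a deterministic $\alpha$-competitive algorithm, while every randomized algorithm for its PC version has ratio at least*
$$2^{\sqrt{m\log n}}\big/(\alpha\log n)^{C}.$$

Define the *price of penalties* $P(\alpha,n)$ as the supremum of the optimal randomized PC ratio, over all covering problems that have at most $n$ resources and an $\alpha$-competitive algorithm. When $192\le\alpha= n^{o(1)}$, we have $\log(\alpha\log n)=o(\sqrt{\log\alpha\log n})$. The two theorems therefore give the following.

**Corollary 1.** *If $192\le\alpha= n^{o(1)}$, then $P(\alpha,n)=2^{\Theta(\sqrt{\log\alpha\log n})}$. If in addition $\alpha\to\infty$, then*
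$$P(\alpha,n)=2^{(1+o(1))\sqrt{\log\alpha\,\log n}}.$$

Thus penalties, unlike renting, admit no generic reduction with even a poly-logarithmic loss.

The difficulty in Theorem 2 is to keep the problem without penalties easy, because the adversary can take a hard PC input and omit the demands that the optimum rejects. We arrange that these omissions *reveal the optimum*: any large set of demands leaves only a short list of solutions that fit it unusually well. The adversary must either disclose its solution or pay to serve the demands that hide it. The same construction answers the second question.

**Theorem 3.** *For infinitely many $n$, there is a covering problem with $n$ resources, in which each demand is an explicit list of $O(\log n)$ covering constraints, with the following properties. It has a deterministic strongly $O((\log\log n)^4)$-competitive algorithm, and every randomized algorithm for its PC version has ratio $\Omega(\log n)$, even against the integral optimum.*

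| Without penalties | PC upper bound | PC lower bound |
|---|---|---|
| Strongly $\alpha$-competitive | $O(\alpha\log n)$ [8] | $\Omega(\log n)$, with $\alpha=O((\log\log n)^4)$ |
| $\alpha$-competitive, constant $\alpha\ge192$ | $2^{O(\sqrt{\log n})}$ | $2^{\Omega(\sqrt{\log n})}$ |
| $\alpha$-competitive, $\alpha\to\infty$, $\alpha=n^{o(1)}$ | $2^{(1+o(1))\sqrt{\log\alpha\log n}}$ | $2^{(1-o(1))\sqrt{\log\alpha\log n}}$ |

**Table 1.** Upper bounds hold for every problem of the given kind, and lower bounds for some problem. Entries without a citation are proved here.

Hoppenworth, Long, Mahabadi, and Tarnawski [9] recently used list recovery of codes to prove a $2^{\Omega(\sqrt{\log n})}$ lower bound for online directed Steiner network. Their instances are already hard without penalties, so they do not separate the two versions. In their proof short lists limit the algorithm, whereas in ours short lists help it.

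Our lower-bound problems are built for the purpose, and their weights are fixed. We do not claim that the demands in Theorem 2 have efficient separation oracles. We also leave open whether a smaller loss is possible for problems that are $\alpha$-competitive under *every* choice of weights.

## 2 Online Prize-Collecting Covering

**Problem.** A *covering problem* consists of a set $V$ of $n$ resources, weights $w:V\to\mathbb R_{\ge0}$, and a family of demands, all known in advance. We write $w(X)=\sum_{v\in X}w(v)$ and $[k]=\{1,\dots,k\}$. As in Koufogiannakis and Young [11], demands are upward closed. That is, a *demand* $f$ is a nonempty collection of subsets of $V$ that is closed under taking supersets. A set $X$ *satisfies* $f$ if $X\in f$.

In [8], a demand is a system $\sum_{v\in\delta(S)}x(v)\ge \varphi(S)$, where $\delta(S)$ is the set of neighbors of a vertex set $S$ outside $S$, and $\varphi$ is $\{0,1\}$-valued. Every feasible system of this form is a demand in our sense. Conversely, each of our demands can be written as a list of constraints $\sum_{v\in H}x(v)\ge1$, for instance by letting $H$ range over the complements of the non-satisfying sets. Such a list is a system of the above form on the complete graph on $V$ and one dummy vertex: put $\varphi(S)=1$ exactly when the complement of $S$ is a listed set $H$.

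**Online Setting.** Demands $f_1,\dots,f_k$ from the family arrive in order. The algorithm maintains a growing set $X$, which must satisfy $f_i$ at the end of step $i$. It is *$\alpha$-competitive* if, for every fixed sequence, $\mathbb E[w(X)]$ is at most $\alpha$ times the minimum weight of a set that satisfies all the demands. When demands are given as lists of constraints, it is *strongly* $\alpha$-competitive if the same holds against the minimum weight of a fractional solution.

In the PC version, $f_i$ arrives with a penalty $\pi_i\ge0$, which is paid if $X$ does not satisfy $f_i$ at the end of step $i$. The benchmark is
$$\mathrm{OPT}=\min_{X\subseteq V}\Big(w(X)+\sum_{i:\,X\notin f_i}\pi_i\Big).$$

A *$\beta$-oracle* is a deterministic procedure that, given $X$ and $f$, returns a set $Y$ with $X\cup Y\in f$ whose weight is at most $\beta$ times the minimum possible. Exhaustive search is a $1$-oracle. We prove the following more precise form of Theorem 1.

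**Theorem 4.** *Given an $\alpha$-competitive algorithm, a $\beta$-oracle, and an integer $d\ge1$, where $\alpha,\beta\ge1$, the algorithm below has expected cost at most*
$$\big(d^2\alpha^d+2d^2\alpha\beta\,(\beta N)^{1/d}+4\big)\cdot\mathrm{OPT}$$
*on every sequence of $k$ demands, where $N=\min\{n,k\}$.*

**Algorithm.** We run independent copies $A_1,\dots,A_d$ of the given algorithm. Let $X_j$ be the set held by $A_j$, and let $X_0=\emptyset$. No copy is told about the purchases of the others. Below, a fraction with denominator zero is read as $+\infty$. When $(f_i,\pi_i)$ arrives, we do the following.

1. For $j=0,\dots,d$, call the oracle on $(X_j,f_i)$. Let $Y_{ij}$ be its answer and let $c_{ij}=w(Y_{ij})$.
2. For $j=1,\dots,d$, independently pass $f_i$ to $A_j$ with probability
$$p_{ij}=\min\{1,\ \alpha^{j-1}\pi_i/c_{i,j-1}\}.$$
Buy everything that the copies buy.
3. If our purchases do not yet satisfy $f_i$, buy $Y_{id}$ with probability $q_i=\min\{1,\pi_i/c_{id}\}$, and otherwise pay $\pi_i$.

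**Analysis.** Fix the input. Let $X^*$ be an optimal solution and let $J$ be the set of indices whose penalties it pays. Let $W_j$ be the expected final weight of $X_j$. Note that $c_{ij}$, $p_{ij}$, and $q_i$ are determined by the history before demand $i$.

**Lemma 1.** *For $0\le j\le d$, we have $W_j\le j\alpha^j\,\mathrm{OPT}$.*

*Proof.* We have $W_0=0$. Let $j\ge1$, and consider the union of $X^*$, the final set $X_{j-1}$, and the sets $Y_{i,j-1}$ for those $i\in J$ that were passed to $A_j$. By monotonicity, this union satisfies every demand passed to $A_j$. Since $p_{ij}c_{i,j-1}\le\alpha^{j-1}\pi_i$, its expected weight is at most
$$w(X^*)+W_{j-1}+\alpha^{j-1}\sum_{i\in J}\pi_i\ \le\ W_{j-1}+\alpha^{j-1}\mathrm{OPT}.$$
The input of $A_j$ depends only on the Step 2 coins for copies $1,\dots,j$ and on the random bits of $A_1,\dots,A_{j-1}$. It is therefore independent of the random bits of $A_j$, and we may apply the guarantee of $A_j$ conditionally on that input. This gives $W_j\le\alpha W_{j-1}+\alpha^j\mathrm{OPT}$, and the lemma follows by induction. ∎

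**Lemma 2.** *Let $\theta=(\beta N)^{1/d}$. The expected total cost of Step 3 is at most $(4+2d^2\alpha\beta\theta)\,\mathrm{OPT}$.*

*Proof.* When Step 3 acts on demand $i$, its expected cost is at most
$$q_ic_{id}+(1-q_i)\pi_i\le 2q_ic_{id}\le2\pi_i .$$
We divide the demands into three classes. The class of demand $i$ is determined before its coins are flipped.

*Class 1: $i\in J$.* These demands contribute at most $2\sum_{i\in J}\pi_i\le2\,\mathrm{OPT}$.

*Class 2: $i\notin J$ and $c_{id}\le\mathrm{OPT}/N$.* These contribute at most twice the expected sum of $c_{id}$ over the purchases that Step 3 makes for them. Every purchase in Step 3 adds a new resource, and there is at most one per demand. So there are at most $N$ purchases, and the contribution is at most $2\,\mathrm{OPT}$.

*Class 3: $i\notin J$ and $c_{id}>\mathrm{OPT}/N$.* If some $p_{ij}$ equals $1$, then Step 3 does nothing. Otherwise $c_{i0},\dots,c_{i,d-1}$ are positive. Since $X^*$ satisfies $f_i$, we have $c_{i0}\le\beta\,\mathrm{OPT}$, and hence
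$$\prod_{j=1}^d\frac{c_{ij}}{c_{i,j-1}}=\frac{c_{id}}{c_{i0}}>\frac1{\beta N}.$$
So $c_{i,j-1}\le\theta c_{ij}$ for some $j$. For this $j$,
$$\pi_i=\frac{p_{ij}c_{i,j-1}}{\alpha^{j-1}}\le\frac{\theta\,p_{ij}c_{ij}}{\alpha^{j-1}}.$$
Whenever $A_j$ receives $f_i$, it spends at least $c_{ij}/\beta$. Therefore $\mathbb E\sum_ip_{ij}c_{ij}\le\beta W_j$ for every $j$. By Lemma 1, this class contributes at most
$$2\theta\sum_{j=1}^d\frac{\beta W_j}{\alpha^{j-1}}\le2d^2\alpha\beta\theta\,\mathrm{OPT}.\qquad∎$$

*Proof of Theorems 4 and 1.* By Lemma 1, the expected cost of Step 2 is at most $\sum_jW_j\le d^2\alpha^d\,\mathrm{OPT}$. Together with Lemma 2, this proves Theorem 4.

For Theorem 1, take $\beta=1$ and $d=\lceil\sqrt{\log n/\log\alpha}\,\rceil$. Then $d^2\le4\log n$, and both $\alpha^{d-1}$ and $n^{1/d}$ are at most $2^{\sqrt{\log\alpha\log n}}$. ∎

**Other Cost Functions.** Theorem 4 also holds for a monotone submodular cost $w$ with $w(\emptyset)=0$, if the oracle and the numbers $c_{ij}$ refer to the marginal cost $w(X\cup Y)-w(X)$. Indeed, besides monotonicity and subadditivity, the proof uses only that adding $Y_{ij}$ to a superset of $X_j$ costs at most $c_{ij}$. Subadditivity alone does not suffice, as the next example shows. The example also introduces the idea behind Section 3.

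**Proposition 1.** *For every integer $q\ge2$, there is a problem with a monotone subadditive cost that has a $1$-competitive algorithm, but whose PC version has randomized ratio at least $q/2$ on sequences of $q^2$ demands.*

*Proof.* The resources are the edges of a complete $q$-ary tree of height $q$. A root-to-leaf path *touches* an edge if it contains the upper endpoint of the edge but not the edge itself. The cost of $X$ is the least number of such paths that together touch all edges of $X$. Each demand asks for one specific edge, so buying exactly the demanded edges is optimal.

Choose a root-to-leaf path $P^*$ uniformly at random. In round $a\in[q]$, present the $q$ edges below the $a$-th node of $P^*$, each with penalty $1/q$. Rejecting only the edges of $P^*$ shows that $\mathrm{OPT}\le2$.

Any path touches at most one edge of $P^*$, so the algorithm's set $X$ costs at least $|X\cap P^*|$. Suppose that the algorithm holds $r$ edges of a round when that round ends. Then it has paid at least $1-r/q$ in penalties in the round, and it holds the next edge of $P^*$ with conditional probability $r/q$. Its expected total cost is therefore at least $q$. ∎

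## 3 An Asymptotically Optimal Lower Bound

We construct a family of problems that are hard with penalties and easy without them. We then reduce the number of resources and choose the parameters.

**Parameters.** The construction depends on integers $D\ge2$, $1\le m\le D$, and $g\ge0$. Put
$$R=2^D,\qquad t=(g+1)D,\qquad T=2^t,\qquad h=\Big\lceil\frac{D+3+\log(t+1)}{m}\Big\rceil,\qquad K=2^{hm},$$
$$Q_\ell=4KT\cdot2^{h\ell}\quad(0\le\ell\le D),\qquad M=Q_D,\qquad L=\lceil4K\ln(4M)\rceil .$$
Thus $K\ge8R(t+1)$ and $Q_{\ell+m}=KQ_\ell$.

The PC ratio will be $\Omega(R)$. It will be possible to serve $Q_\ell$ demands of a batch individually at cost $O(2^\ell)$. So an algorithm that pays about $2^m$ times what the optimum pays can see $K$ times as many demands as the optimum serves individually. This is enough to learn about the optimum.

Let $\mathcal T$ be the complete binary tree with nodes at depths $1,\dots,T$. It has fewer than $2^T$ nodes. Every node counts as its own ancestor and descendant. We assign each node a set of *exceptions*, by the usual random-code argument for list decoding.

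**Lemma 3.** *There are sets $Z(v)\subseteq[M]$, for $v\in\mathcal T$, such that:*

*(i) $|Z(v)|\le8M/K$ for every $v$;*

*(ii) for every $S\subseteq[M]$ with $|S|\ge Q_0$, fewer than $L$ nodes $v$ have $|Z(v)\cap S|\le2|S|/K$.*

*Proof.* Put each index in each $Z(v)$ independently with probability $4/K$. The mean of $|Z(v)|$ is $4M/K\ge16T$. By a Chernoff bound, (i) fails with probability at most $2^T\exp(-16T/3)<1/2$.

For a fixed node $v$ and a fixed set $S$ of size $s$, the event in (ii) has probability at most $\exp(-s/(2K))$. These events are independent for distinct nodes. Hence (ii) fails with probability at most
$$\sum_{s\ge Q_0}M^s\,2^{TL}\exp\Big(-\frac{sL}{2K}\Big)\le\sum_{s\ge1}4^{-s}=\frac13 .$$
Here we used that $sL/(4K)$ is at least $s\ln(4M)$ and also at least $TL$. ∎

**Problem.** There is one demand $(e,i)$ for each node $e\in\mathcal T$ and each index $i\in[M]$. If $e$ has depth $a$, let $a_j=2^j\lceil a/2^j\rceil$ for $0\le j\le t$. A *checkpoint* of $e$ is a descendant of $e$ whose depth is one of $a_0,\dots,a_t$.

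A node $u$ *covers* $(e,i)$ if $u$ is a descendant of $e$ and $i\notin Z(v)$ for every checkpoint $v$ of $e$ on the path from $e$ to $u$, endpoints included. The definition gives the following property.

(∗) If $u$ covers $(e,i)$, then so does every node on the path from $e$ to $u$. In particular, the nodes that cover a demand form a connected, possibly empty, set.

For each *level* $\ell\in\{0,\dots,D\}$ there are three kinds of resources:

- a *ticket* $(e,\ell)$ for each node $e$, of weight $2^\ell$;
- a *token* $(e,i,\ell)$ for each demand $(e,i)$, of weight $\tau_\ell=2^\ell/Q_\ell$;
- a *license* $(u,\ell)$ for each node $u$, of weight $\lambda_\ell=R\cdot2^{g(D-\ell)}$.

A set satisfies $(e,i)$ if, for some level $\ell$, it contains the ticket $(e,\ell)$ together with either the token $(e,i,\ell)$ or a license $(u,\ell)$ such that $u$ covers $(e,i)$. We call this problem $\Pi(D,m,g)$. Note that
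$$1\ge\tau_0\ge\dots\ge\tau_D=R/M\qquad\text{and}\qquad T=\lambda_0\ge\dots\ge\lambda_D=R .$$

**A Hard Sequence.** As in the lower bounds for online set cover [1,10], the adversary descends a tree. Let $e_1,\dots,e_T$ be a uniformly random root-to-leaf path. In round $a$, present the demands $(e_a,1),\dots,(e_a,M)$, each with penalty $R/M$.

**Lemma 4.** *On this sequence $\mathrm{OPT}\le3T$, while every online algorithm has expected cost at least $RT/2$. Hence the PC version has randomized ratio at least $R/6$.*

*Proof.* Buy the license $(e_T,0)$ and the tickets $(e_a,0)$ for all $a$, at total cost $2T$. By Lemma 3(i), the node $e_T$ covers all but at most $8(t+1)M/K\le M/R$ demands of each round. The penalties are thus at most $1$ per round.

Now fix an algorithm and its random bits. Call round $a$ *licensed* if, at its end, the algorithm holds a license at a descendant of $e_a$. In an unlicensed round, each demand either incurs its penalty or is served by a token of its own. Both cost at least $R/M$, so each unlicensed round accounts for a cost of $R$ in tokens and penalties.

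Consider a license bought at a node $u$ in round $b$. For $a\ge b$, conditionally on $e_1,\dots,e_b$, the node $e_a$ is an ancestor of $u$ with probability at most $2^{b-a}$. So the expected number of licensed rounds is at most twice the expected number of licenses bought. Every license costs at least $R$, and therefore the expected total cost is at least $RT/2$. Averaging over the random bits and the path gives the bound on the ratio. ∎

We next show that the problem is easy without penalties. We need two facts about trees. The first is a centroid argument; see [6] for related work on hitting connected sets online.

**Lemma 5.** *Suppose that the nodes of a tree have nonnegative masses that start at zero and increase over time. One can deterministically maintain a growing set $U$ of nodes that meets every connected set of mass at least $1$, such that $|U|$ is at most twice the total mass.*

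*Proof.* While some component of the tree minus $U$ has mass $\mu\ge1$, add to $U$ a node of this component whose removal leaves pieces of mass at most $\mu/2$ each. Afterwards, every connected set that avoids $U$ has mass less than $1$.

Let $\Phi$ be the sum of $\max\{0,\mu-1/2\}$ over the masses $\mu$ of the components. An increase in mass raises $\Phi$ by at most the same amount. Adding a node to $U$ lowers $\Phi$ by at least $1/2$: the decrease is $\mu-1/2$ if no piece has mass above $1/2$, at least $\mu/2$ if exactly one does, and at least $1/2$ if two or more do. Since $\Phi\ge0$, the lemma follows. ∎

The second fact says that a solution gains little by combining licenses that have different exceptions.

**Lemma 6.** *For every set $U$ of nodes of $\mathcal T$, there is a set $\widehat U$ with $|\widehat U|\le2(t+1)|U|$ and the following property. Every node $e$ that has a descendant in $U$ has a checkpoint $v(e)\in\widehat U$ that covers every demand $(e,i)$ covered by some node of $U$.*

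*Proof.* At most $2|U|$ nodes are lowest common ancestors of nonempty subsets of $U$. For each such node, of depth $b$, put into $\widehat U$ its ancestors at those depths $2^j\lfloor b/2^j\rfloor$, $0\le j\le t$, that are positive.

Let $e$ have depth $a$. Let $u$ be the lowest common ancestor of the descendants of $e$ in $U$, and let $b\ge a$ be its depth. Take the largest $j$ with $a_j\le b$, and let $v(e)$ be the ancestor of $u$ at depth $a_j$. This is a checkpoint of $e$, and by (∗) it covers the required demands.

It remains to check that $v(e)\in\widehat U$. If $j=t$, then $a_j=b=T$. Otherwise $a_j\le b<a_{j+1}\le a_j+2^j$. In both cases $a_j=2^j\lfloor b/2^j\rfloor$. ∎

**Algorithm.** For each level $\ell$, we keep masses $x_\ell(v)$ on the nodes, initially zero. We hold level-$\ell$ licenses at the nodes that Lemma 5 selects for these masses. Let $\eta_\ell=\tau_\ell/\lambda_\ell\le1$.

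Each node $e$ that has received a demand has a current level and a list $\mathcal L(e)$ of nodes. At its first demand, we put $e$ at level $0$, buy the ticket $(e,0)$, and set $\mathcal L(e)=\emptyset$. Suppose that $(e,i)$ arrives while $e$ is at level $\ell$. If it is already satisfied, we do nothing. Otherwise we do the following.

1. Buy the token $(e,i,\ell)$.
2. For each $v\in\mathcal L(e)$ that covers $(e,i)$, set $x_\ell(v)\leftarrow(1+\eta_\ell)x_\ell(v)+\eta_\ell/L$. Buy the level-$\ell$ licenses that Lemma 5 now requires.
3. If $\ell<D$ and we have now bought $Q_\ell$ tokens of level $\ell$ at $e$, let $S$ be the set of their indices. Move $e$ to level $\ell+1$, buy the ticket $(e,\ell+1)$, and set
$$\mathcal L(e)=\{v:\ |Z(v)\cap S|\le2|S|/K\}.$$

Step 2 is the standard multiplicative update for sparse covering constraints [1,7]. The algorithm is deterministic and satisfies every demand. By Lemma 3(ii), every list has fewer than $L$ nodes.

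**Analysis.** Put $\Lambda=(t+1)\log(4L)$ and $\sigma=\sum_{r=m+1}^{D}2^{-gr}$.

**Lemma 7.** *The algorithm is $(24\cdot2^m+48\Lambda\sigma)$-competitive for $\Pi(D,m,g)$.*

*Proof.* Whenever Step 1 is reached, we hold the ticket $(e,\ell)$, so we hold no level-$\ell$ license at a node that covers $(e,i)$. By (∗) and Lemma 5, the covering nodes have total $x_\ell$-mass less than $1$. This has two consequences.

First, Step 2 adds at most $2\eta_\ell$ to the total mass. By Lemma 5, the level-$\ell$ licenses thus cost at most $4\eta_\ell\lambda_\ell=4\tau_\ell$ per level-$\ell$ token. At a given node and level, the ticket costs $2^\ell$ and the tokens cost at most $Q_\ell\tau_\ell=2^\ell$. (For $\ell=D$, recall that a node has only $Q_D$ demands.) Hence
$$\mathrm{ALG}\le6\sum_{(e,\ell):\ e\text{ reaches level }\ell}2^\ell. \tag{1}$$

Second, a variable is updated only while it is less than $1$. After $r$ updates we have $x_\ell(v)=((1+\eta_\ell)^r-1)/L$, and $1+\eta_\ell\ge2^{\eta_\ell}$. So the number of updates of $x_\ell(v)$ is at most
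$$1+\frac{\log(L+1)}{\eta_\ell}\le\frac{\log(4L)}{\eta_\ell}. \tag{2}$$

Let $X^*$ be an optimal solution, and let $o_e$ be the weight of its tickets and tokens at node $e$. Then $\sum_eo_e\le w(X^*)$, and $o_e\ge1$ for every node that receives a demand. The pairs with $2^\ell\le2^{m+1}o_e$ contribute at most $2^{m+2}w(X^*)$ to the sum in (1). Every other pair has the form $(e,\ell+1)$, where $m+1\le\ell<D$ and $e$ belongs to
$$E_\ell=\{e:\ e\text{ reaches level }\ell+1\text{ and }o_e<2^{\ell-m}\}.$$

Fix such an $\ell$. Let $U_\ell$ be the set of nodes at which $X^*$ has a license of level at most $\ell-m-1$. Consider $e\in E_\ell$, and call a demand $(e,i)$ of the input *bad* if no node of $U_\ell$ covers it. All tickets of $X^*$ at $e$ have level at most $\ell-m-1$. So for each bad demand, $X^*$ contains a token of weight at least $\tau_{\ell-m-1}$. The number of distinct bad demands at $e$ is therefore less than
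$$\frac{2^{\ell-m}}{\tau_{\ell-m-1}}=2Q_{\ell-m-1}=\frac{2Q_{\ell-1}}K\le\frac{Q_\ell}2. \tag{3}$$
We buy $Q_\ell$ tokens of level $\ell$ at $e$, so at least $Q_\ell/2$ of them are for demands that are not bad. In particular, $e$ has a descendant in $U_\ell$. Lemma 6 gives a checkpoint $v(e)\in\widehat U_\ell$ that covers every input demand at $e$ that is not bad.

Let $S$ be the set of $Q_{\ell-1}$ indices used to form $\mathcal L(e)$ when $e$ entered level $\ell$. If $i\in Z(v(e))\cap S$, then $v(e)$ does not cover $(e,i)$, because $v(e)$ is itself a checkpoint of $e$. So $(e,i)$ is bad. By (3), we get $|Z(v(e))\cap S|\le2|S|/K$. Thus $v(e)\in\mathcal L(e)$ for as long as $e$ is at level $\ell$.

It follows that each $e\in E_\ell$ causes at least $Q_\ell/2$ updates of $x_\ell(v(e))$. Comparing with (2),
$$|E_\ell|\cdot\frac{Q_\ell}2\le2(t+1)|U_\ell|\cdot\log(4L)\cdot\frac{\lambda_\ell}{\tau_\ell}.$$
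Since $Q_\ell\tau_\ell=2^\ell$, this says that $2^{\ell+1}|E_\ell|\le8\Lambda\lambda_\ell|U_\ell|$.

Finally, a level-$j$ license of $X^*$ contributes to $U_\ell$ only when $\ell\ge j+m+1$, and $\lambda_\ell=2^{-g(\ell-j)}\lambda_j$. So $\sum_\ell\lambda_\ell|U_\ell|\le\sigma w(X^*)$. Substituting into (1) gives $\mathrm{ALG}\le6(2^{m+2}+8\Lambda\sigma)\,w(X^*)$. ∎

**Reducing the Number of Resources.** The problem $\Pi(D,m,g)$ has more than $2^T$ resources, but the solutions that matter use few of them. We therefore encode resources by their neighborhoods in an expander, much as sparse sets are stored in [5].

**Lemma 8.** *Suppose that $\Pi(D,m,g)$ has a deterministic $\alpha_0$-competitive algorithm. Then there is a covering problem with $O(TM(T+\log M))$ resources, all of weight one, that has a deterministic $2\alpha_0$-competitive algorithm and randomized PC ratio at least $R/24$.*

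*Proof.* All weights are powers of two and are at least $R/M$. Multiply all weights and penalties by $M/R$. The weights become integers, and the hard sequence consists of $s=TM$ demands of penalty $1$. Regard a resource of weight $r$ as a collection of $r$ *atoms* of its own. The set $\mathcal A$ of all atoms satisfies $\log|\mathcal A|=O(T+\log M)$.

Let $\Delta=\lceil\log|\mathcal A|\rceil+2$ and $n'=16s\Delta$. We claim that there are sets $\Gamma(y)\subseteq[n']$ of size at most $\Delta$, for $y\in\mathcal A$, such that
$$\Big|\bigcup_{y\in F}\Gamma(y)\Big|\ge\frac{\Delta|F|}2\qquad\text{for all }F\subseteq\mathcal A\text{ with }|F|\le s. \tag{4}$$
To see this, let each $\Gamma(y)$ consist of $\Delta$ independent uniform draws. If $|F|=r\le s$, each of the $r\Delta$ draws for $F$ repeats an earlier one with conditional probability at most $1/16$. More than half of them are repeats with probability at most $2^{r\Delta}16^{-r\Delta/2}=2^{-r\Delta}$. Since $\sum_{r\ge1}(|\mathcal A|2^{-\Delta})^r<1$, the claim follows.

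The new resources are the elements of $[n']$. Call $X\subseteq[n']$ *large* if $|X|\ge s\Delta/2$. Let $\operatorname{dec}(X)$ be the set of old resources all of whose atoms $y$ have $\Gamma(y)\subseteq X$. We declare that $X$ satisfies $(e,i)$ if $X$ is large or $\operatorname{dec}(X)$ satisfies $(e,i)$. This condition is monotone.

If $X$ is not large, then by (4) fewer than $s$ atoms have $\Gamma(y)\subseteq X$. Applying (4) to these atoms gives
$$w(\operatorname{dec}(X))\le2|X|/\Delta. \tag{5}$$

*Without penalties.* Simulate the old algorithm. For each atom $y$ of a resource that it buys, buy the elements of $\Gamma(y)$ one at a time, and stop for good once the purchased set is large. If the old optimum is $z$, this costs at most $\min\{\alpha_0\Delta z,\ s\Delta/2\}$. By (5), the new optimum is at least $\min\{\Delta z/2,\ s\Delta/2\}$. The ratio is thus at most $2\alpha_0$.

*With penalties.* Use the hard sequence with penalty $\Delta$ per demand. The new optimum is at most $\Delta$ times the old one. Given an algorithm for the new problem with current set $X$, define an algorithm for the old problem as follows. It holds $\operatorname{dec}(X)$ as long as $X$ is not large, and it buys nothing afterwards.

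By (5), its purchases cost at most $2|X|/\Delta$, where $X$ now denotes the final set. Until $X$ becomes large, it rejects the same demands as the given algorithm. If $X$ becomes large, its later penalties total at most $s\le2|X|/\Delta$. So its cost is at most $4/\Delta$ times that of the given algorithm. By Lemma 4, the given algorithm has ratio at least $R/24$. ∎

*Proof of Theorem 2.* Let $D\ge\max\{m,2\}$ and choose $g=\lceil4\log D/m\rceil\ge1$. Then
$$t\le2D+\frac{4D\log D}m,\qquad h\le\frac{D+O(\log D)}m+1,\qquad\sigma\le2^{-gm}\le D^{-4},$$
where all implied constants are absolute. It follows that $\log K=O(D)$, $\log M=O(D^2)$, and $\Lambda=O(D^2\log D)$.

So there is a constant $D_0\ge2$ such that $\Lambda\sigma\le1$ whenever $D\ge D_0$. For such $D$, Lemma 7 gives a ratio of at most $24\cdot2^m+48\le48\cdot2^m$. Lemma 8 then gives a unit-weight problem with deterministic ratio at most $96\cdot2^m\le\alpha$ and PC ratio at least $2^D/24$.

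Since $\log M=O(T)$, this problem has $n'=O(T^2M)$ resources. Hence, for an absolute constant $c>0$,
$$\log n'\le hD+hm+3t+O(1)\le\frac{D^2+O(D(m+\log D))}m\le\frac{(D+c(m+\log D))^2}m. \tag{6}$$

Now take $D=\lfloor\sqrt{m\log n}-c(m+\log\log n)\rfloor$. If $D<\max\{m,D_0\}$, then the bound in the theorem is at most $1$ for a suitable $C$, and a problem with one resource suffices.

Otherwise $m\le D\le\sqrt{m\log n}$, which implies $D\le\log n$. Then (6) gives $n'\le n$, and the PC ratio is at least
$$\frac{2^D}{24}\ge\frac{2^{\sqrt{m\log n}}}{48\,(\alpha\log n)^c}.\qquad∎$$

**Strongly Competitive Algorithms.** For Theorem 3 we omit the expander encoding, and show that the problem then has a small integrality gap.

*Proof of Theorem 3.* Consider $\Pi(D,1,0)$. Here $T=R$, $\log K=O(D)$, $\log M=O(D^2)$, $\Lambda=O(D^2)$, and $\sigma\le D$. The number of resources is $n=(2^R-1)(D+1)(M+2)$. So $R=\Theta(\log n)$ and $D=\log\log n+O(1)$. By Lemma 4, the PC ratio is $\Omega(\log n)$. By Lemma 7, our algorithm is $O(D^3)$-competitive against the integral optimum.

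Write $x^{\mathrm{tic}}$, $x^{\mathrm{tok}}$, and $x^{\mathrm{lic}}$ for the variables of tickets, tokens, and licenses. We represent the demand $(e,i)$ by the $2^{D+1}=O(\log n)$ constraints
$$\sum_{\ell\in I}x^{\mathrm{tic}}_{e,\ell}+\sum_{\ell\notin I}\Big(x^{\mathrm{tok}}_{e,i,\ell}+\sum_{u\text{ covers }(e,i)}x^{\mathrm{lic}}_{u,\ell}\Big)\ge1\qquad\text{for all }I\subseteq\{0,\dots,D\}.$$
Together they are equivalent to
$$\sum_{\ell=0}^D\min\Big\{x^{\mathrm{tic}}_{e,\ell},\ \ x^{\mathrm{tok}}_{e,i,\ell}+\sum_{u\text{ covers }(e,i)}x^{\mathrm{lic}}_{u,\ell}\Big\}\ge1. \tag{7}$$
So their $0/1$ solutions are exactly the sets that satisfy $(e,i)$.

Let $x$ be a fractional solution for the input, and put $y=2(D+1)x$. Select every ticket and token whose $y$-value is at least $1$. For each level $\ell$, select the licenses given by Lemma 5 for the masses $y^{\mathrm{lic}}_{u,\ell}$. The selected set weighs at most $4(D+1)$ times as much as $x$.

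For each demand, some term of (7) is at least $1/(D+1)$. The ticket of that level is selected. Moreover, either the token of that level is selected, or the covering nodes have $y^{\mathrm{lic}}$-mass at least $1$ at that level. In the latter case, a license of that level at a covering node is selected, by (∗) and Lemma 5. So the selected set satisfies every demand.

The integrality gap is therefore $O(D)$, and our algorithm is strongly $O(D^4)$-competitive. ∎

## References

1. N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM J. Comput.*, 39(2):361–370, 2009.
2. B. Awerbuch, Y. Azar, and Y. Bartal. On-line generalized Steiner problem. *Theor. Comput. Sci.*, 324(2–3):313–324, 2004.
3. S. Borst, M. Eliáš, and M. Venzin. Stronger adversaries grow cheaper forests: online node-weighted Steiner problems. In *SODA*, 2025. arXiv:2410.18542.
4. S. Borst and M. Venzin. To buy or not to buy: online rent-or-buy on node-weighted graphs. In *STACS*, 2026. arXiv:2507.08698.
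5. H. Buhrman, P. B. Miltersen, J. Radhakrishnan, and S. Venkatesh. Are bitvectors optimal? *SIAM J. Comput.*, 31(6):1723–1744, 2002.
6. G. Even and S. Smorodinsky. Hitting sets online and unique-max coloring. *Discrete Appl. Math.*, 178:71–82, 2014.
7. A. Gupta and V. Nagarajan. Approximating sparse covering integer programs online. In *ICALP*, pages 436–448, 2012.
8. M. Hajiaghayi, V. Liaghat, and D. Panigrahi. Near-optimal online algorithms for prize-collecting Steiner problems. In *ICALP*, 2014.
9. G. Hoppenworth, Y. Long, S. Mahabadi, and J. Tarnawski. Hardness of online directed Steiner network. arXiv:2609.22605, 2026.
10. S. Korman. On the use of randomization in the online set cover problem. M.S. thesis, Weizmann Institute of Science, 2005.
11. C. Koufogiannakis and N. E. Young. Greedy Δ-approximation algorithm for covering with arbitrary constraints and submodular cost. *Algorithmica*, 66(1):113–152, 2013.
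12. A. Meyerson. Online facility location. In *FOCS*, pages 426–431, 2001.
13. J. Qian and D. P. Williamson. An $O(\log n)$-competitive algorithm for online constrained forest problems. In *ICALP*, pages 37–48, 2011.
14. S. Umboh. Online network design algorithms via hierarchical decompositions. In *SODA*, 2015. arXiv:1410.4240.
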